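# Generic Identifiability Conditions for Inverse Infinite-Horizon Linear-Quadratic Descriptor Differential Games of Index One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the true costs of an infinite-horizon linear-quadratic descriptor differential game can be recovered from the feedback Nash equilibria of that one game. The plant is stabilizable and of index one, and each of the two or more players has an input matrix of full column rank. Regular equilibria lie on branches parametrized by the gains on the algebraic variables. We prove that, for almost all costs, finitely many generic profiles from any branch determine the cost of each player whose input enters the algebraic constraints, up to a positive factor and a total derivative. Our bound on the number of profiles depends only on the input dimensions. We then treat a model-free problem in which only the descriptor matrix and the closed-loop trajectories are known. Here we also assume that the inputs act on the dynamic part, and that each player can infer the others' inputs from the algebraic variables. Generic data then determine the plant, and they identify a player's cost locally if and only if there are more dynamic states than inputs of the other players.

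**Index Terms:** Game theory; inverse differential games; descriptor systems; feedback Nash equilibrium; identifiability.

## I. Introduction

Inverse dynamic games are used to learn what interacting agents want, for instance in human–machine shared control [2]. The recovered costs can be read as preferences only if the data determine them. Since Kalman's work [3], it has been known that one stationary feedback law usually does not.

For infinite-horizon linear-quadratic differential games (LQDGs), the literature therefore describes the set of all costs that explain one equilibrium [4], [5]. Uniqueness results need additional variation. It can come from the time-varying gain of a finite-horizon problem [6], or from changes of environment in inverse reinforcement learning [7]; see also [8] for dynamic games. In econometrics, multiplicity of equilibria has been used to identify interaction effects in static discrete games [9], [10].

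Kumar and Reddy [1] introduced the inverse problem for linear-quadratic descriptor differential games (LQDDGs), building on [11], [12]. They found that algebraic constraints may reduce identifiability from one profile. In their example, even diagonal weights do not recover the ground truth. They left the model-free problem open.

We show that the constraints also supply the variation needed for identification. A gain on an algebraic variable is an instantaneous reaction to the other players. As with supply functions [13], such reactions support a continuum of equilibrium behaviors in one fixed game. Our contributions, for stabilizable index-one plants with input matrices of full column rank, are as follows.

1. For almost all costs, finitely many generic profiles from any regular branch of equilibria determine the cost of each player whose input enters the constraints, up to scale and a total derivative (Theorem III.3). Neither the plant nor any player's cost is varied. For two single-input players, four profiles suffice in every state dimension.
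2. Suppose also that the inputs act on the dynamic part and that each player can infer the others' inputs. Given the descriptor matrix, generic trajectories determine the plant. Local identifiability of the costs then has a sharp threshold in the number of dynamic states (Theorem III.6).

These results use equilibrium conditions that account for instantaneous reactions. They differ from the conditions recalled in [1], as explained in Remark III.1.

Section II states the problems, Section III proves the results, Section IV gives examples, and Section V concludes.

*Notation:* $\mathbb S^n$ denotes the real symmetric $n\times n$ matrices, and $\operatorname{col}$ and $\operatorname{blkdiag}$ denote block column and block diagonal matrices. For $m=\sum_j m_j$, the matrix $e_j\in\mathbb R^{m\times m_j}$ is the $j$th block column of $I_m$. A subscript $j$ on a vector or matrix selects the block of player $j$, and $-j$ selects the other blocks. For complex vectors, $\top$ and $\perp$ involve no conjugation.

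## II. Preliminaries and Problem Formulation

### A. LQDDG and feedback Nash equilibrium

Consider the plant and costs

$$E\dot x=Ax+\sum_{j=1}^N B_ju_j,\qquad J_i=\int_0^\infty (x^\top Q_ix+u^\top R_iu)\,dt. \tag{1}$$

Here $x\in\mathbb R^n$, $u_j\in\mathbb R^{m_j}$, $u=\operatorname{col}\{u_j\}$, and $1\le r=\operatorname{rank}E<n$. The weights are $Q_i\in\mathbb S^n$ and $R_i=\operatorname{blkdiag}\{R_{ij}\}_j\in\mathbb S^m$. Let $\mathcal P$ be the vector space of such pairs $\theta_i=(Q_i,R_i)$, and write $\theta=(\theta_1,\dots,\theta_N)$.

**Assumption II.1.** There are $N\ge2$ players, $(E,A)$ is regular of index one, the joint input can stabilize the finite dynamics, and each $B_j$ has full column rank.

The Kronecker form gives an invertible $X=[X_1\ X_2]$ such that

$$x=X_1x_1+X_2x_2,\qquad \dot x_1=Jx_1+Cu,\qquad x_2=Du, \tag{2}$$

where $x_1\in\mathbb R^r$ is a coordinate for $Ex$. In the notation of [1], $C=\bar B_1$ and $D=-\bar B_2$. The pair $(J,C)$ is stabilizable, and $\ker C_j\cap\ker D_j=\{0\}$. The input of player $i$ *enters the constraints* if $D_i\neq0$, or equivalently $\operatorname{im}B_i\not\subset\operatorname{im}E$.

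A profile $u=Fx$ is admissible if the closed loop has index one and stable finite dynamics. Index one means that $I-FX_2D$ is invertible. Define

$$T=(I-FX_2D)^{-1},\qquad K=TFX_1,\qquad \Lambda=TFX_2.$$

Then $T=I+\Lambda D$ and $FX=T^{-1}[K\ \Lambda]$. Thus admissible profiles correspond bijectively to pairs $(K,\Lambda)$ with $J+CK$ stable and $I+\Lambda D$ invertible. In closed loop $u=Kx_1$, so we call $K$ the *behavior* of $F$. Closed-loop trajectories reveal $K$ but not $\Lambda$. We write $T_j=Te_j$.

For $\varphi=(Q,R)\in\mathcal P$, put $Q^{ab}=X_a^\top QX_b$. The running cost is

$$x_1^\top Q^{11}x_1+2u^\top V_\varphi x_1+u^\top H_\varphi u,\qquad V_\varphi=D^\top Q^{21},\quad H_\varphi=R+D^\top Q^{22}D.$$

**Definition II.2.** The gain $F_i$ is a *best response* to $F_{-i}$ if it minimizes $J_i$ over all admissible unilateral deviations, for every fixed $x_1(0)$. An admissible profile is a *feedback Nash equilibrium* (FBNE) if this holds for all players. It is *strict* if also $T_j^\top H_{\theta_j}T_j\succ0$ for all $j$.

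### B. Problem formulation

Call $\varphi\in\mathcal P$ *null* if its running cost equals $\frac{d}{dt}(x_1^\top Sx_1)$ along (2) for some $S\in\mathbb S^r$. Null costs form a subspace $\mathcal N$ and are the analogue of reward shaping [14]. Adding one changes $J_i$ by a function of $x_1(0)$ alone. Hence no equilibrium data can distinguish the members of

$$[\theta_i]=\{c\,\theta_i+\varphi \mid c>0,\ \varphi\in\mathcal N\}.$$

*Problem 1 (profiles).* The plant and strict FBNE $F^1,\dots,F^\nu$ of one game $\theta$ are given. Let $\Theta_i$ be the set of $\varphi\in\mathcal P$ under which, for every $\ell$, $F_i^\ell$ is a best response and $T_i^{\ell\top}H_\varphi T_i^\ell\succ0$. When is $\Theta_i=[\theta_i]$?

*Problem 2 (trajectories).* Only $E$ and the closed-loop trajectories $(x,u)$ of these FBNE are given, each from $r$ linearly independent values of $Ex(0)$. Is the plant determined? If so, let $\Theta^{\rm tr}\subset\mathcal P^N$ consist of the games for which each $K^\ell$ is the behavior of some strict FBNE. When does $\Theta^{\rm tr}$ isolate $[\theta_i]$?

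## III. Identifiability in Inverse LQDDG

Assumption II.1 is in force in Subsections A–D.

### A. FBNE: conditions and branches

For a stabilizing $K$, define

$$\mathcal L_K(S)=\int_0^\infty e^{(J+CK)^\top\tau}Se^{(J+CK)\tau}d\tau,$$

$$P_\varphi(K)=\mathcal L_K(Q^{11}+K^\top V_\varphi+V_\varphi^\top K+K^\top H_\varphi K),\qquad G_\varphi(K)=C^\top P_\varphi(K)+V_\varphi+H_\varphi K.$$

The matrices $P_\varphi$ and $G_\varphi$ are linear in $\varphi$ and rational in $K$. Abbreviate $G=G_\varphi(K)$ and $H=H_\varphi$. For $u=Kx_1+v$, the running cost plus $\frac d{dt}(x_1^\top P_\varphi(K)x_1)$ equals $2v^\top Gx_1+v^\top Hv$. It follows that $\varphi\in\mathcal N$ if and only if $G=0$ and $H=0$. It also follows that, when $K+\Delta$ is stabilizing,

$$\begin{aligned}P_\varphi(K+\Delta)&=P_\varphi(K)+\mathcal L_{K+\Delta}(\Delta^\top G+G^\top\Delta+\Delta^\top H\Delta),\\ G_\varphi(K+\Delta)&=G+H\Delta+C^\top\mathcal L_{K+\Delta}(\Delta^\top G+G^\top\Delta+\Delta^\top H\Delta).\end{aligned}\tag{3}$$

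**Lemma III.1.** *In an admissible profile $(K,\Lambda)$, player $i$ plays a best response under $\varphi$ if and only if*

$$T_i^\top G_\varphi(K)=0,\qquad T_i^\top H_\varphi T_i\succeq0. \tag{4}$$

*Proof.* An admissible deviation gives $u=Fx+e_iZx_1$ for some $Z$, so its behavior is $K+T_iZ$. Every stabilizing matrix of this form is obtained by changing $F_iX_1$ only. Sufficiency now follows from (3).

For necessity, take $Z=-sT_i^\top G$ with small $s>0$. The trace of $P_\varphi$ changes by $-2s\operatorname{tr}\mathcal L_K(G^\top T_iT_i^\top G)+O(s^2)$, which forces $T_i^\top G=0$. Small rank-one matrices $Z$ then give the inequality. ∎

*Remark III.1.* For $\Lambda=0$, the equalities in (4) are the coupled Riccati equations. The result recalled in [1, Theorem III.2] from [11], [12] states that the FBNE are exactly the profiles whose behaviors solve those equations. Under Definition II.2, both inclusions can fail, because $\operatorname{im}T_i$ depends on $F_{-i}X_2$. Section IV gives counterexamples. A related sensitivity to feedback of fast variables is known for singularly perturbed games [15].

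Put $\Phi(\theta,K,\Lambda)=\operatorname{col}\{T_j^\top G_{\theta_j}(K)\}\in\mathbb R^{m\times r}$. A strict FBNE is *regular* if $\partial_K\Phi$ is invertible. A *branch* of $\theta$ is an analytic family of regular FBNE $(K(\Lambda),\Lambda)$ over a nonempty connected open set $U\subset\mathbb R^{m\times(n-r)}$. By the implicit function theorem, every regular FBNE lies on a branch.

We say that a statement holds **generically** if it holds for almost every $\theta\in\mathcal P^N$, for every branch of $\theta$, and for almost every sample $(\Lambda^1,\dots,\Lambda^\nu)\in U^\nu$. The set $U$ may be arbitrarily small. The next lemma shows that branches are the normal situation, and reduces generic rank statements to one example.

**Lemma III.2.** *Let $\Gamma=\operatorname{col}\{T_j^\top H_{\theta_j}\}\in\mathbb R^{m\times m}$.*

*(a) For almost every $\theta$, every strict FBNE with $\Lambda=0$ is regular.*

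*(b) Let $\mathcal A(\theta,K,\Lambda)$ be a rational matrix without poles at stabilizing $K$. Suppose that $\operatorname{col}\{\mathcal A(\theta,K(\Lambda^\ell),\Lambda^\ell)\}_{\ell=1}^\nu$ has rank at least $\rho$ for one game, one branch on which $\det\Gamma\not\equiv0$, and one sample. Then it generically has rank at least $\rho$.*

*Proof.* Take $\omega=(\{P_j,Q_j^{21},Q_j^{22},R_j\}_j,\Lambda)$ as free parameters, with $P_j\in\mathbb S^r$. When $\det\Gamma\ne0$, the equations

$$T_j^\top(C^\top P_j+V_{\theta_j}+H_{\theta_j}K)=0,\qquad j=1,\dots,N,$$

determine $K$. The Lyapunov equations $P_{\theta_j}(K)=P_j$ then determine the $Q_j^{11}$. This defines a rational map $\psi:\omega\mapsto(\theta,\Lambda)$ between spaces of equal dimension. Every FBNE with $\det\Gamma\neq0$ arises in this way. Note that $\det\Gamma$ is a nonzero polynomial in $(\theta,\Lambda)$, even when $\Lambda=0$ is fixed.

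(a) Suppose $\partial_K\Phi[\Delta]=0$ with $\Delta\ne0$. Vary each $P_j$ by $\partial_KP_{\theta_j}[\Delta]$ and fix the rest of $\omega$. To first order, $K$ changes by $\Delta$ and $\theta$ does not change. So $\omega$ is a critical point of $\psi|_{\Lambda=0}$, and Sard's theorem applies.

(b) Choose a $\rho\times\rho$ minor that is nonzero in the example. At any regular FBNE, set $\Lambda^\ell=\Lambda+\mu^\ell$ and expand this minor along the branch in powers of the $\mu^\ell$. By implicit differentiation, its Taylor coefficients are fixed rational functions of $\omega$. In the example, the minor is a nonzero analytic function on the connected set $U^\nu$. Hence some coefficient $c(\omega)$ is not identically zero.

The set $\psi(\{c=0\})\cup\{\det\Gamma=0\}$ has measure zero. By Fubini's theorem, so does its section at almost every $\theta$. Each branch of such a $\theta$ therefore contains a point with $c\ne0$. On that branch the minor is a nonzero analytic function, so it is nonzero almost everywhere. ∎

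### B. A nearly cooperative game

We now construct the example for an arbitrary plant. Fix a player $i$ with $D_i\neq0$. For $P_0\in\mathbb S^r$ and $Q_0\in\mathbb R^{(n-r)\times r}$, put

$$K_0=-C^\top P_0-D^\top Q_0,\qquad A_0=J+CK_0,\qquad \mathcal L=\mathcal L_{K_0}.$$

Standard regulator theory shows that $A_0$ is stable on a nonempty open set of $(P_0,Q_0)$. We choose a point of this set with three properties.

- **(W1)** $w^\top e_i^\top K_0\ne0$ for a prescribed $w$ with $D_iw\neq0$.
- **(W2)** If $C\neq0$ and $r\ge2$, then $A_0$ is not a multiple of the identity.
- **(W3)** For some $\kappa\in\mathbb R^r$, the matrix $\mathcal L(\kappa\kappa^\top)$ is injective on $\operatorname{im}C$.

Each property holds outside a proper algebraic set. This is clear for the first two. The third says that $\operatorname{col}\{\kappa^\top A_0^lC\}_{l=0}^{r-1}$ has the same rank as $C$. This rank condition holds for $P_0=sP$, large $s$ and suitable $\kappa$, if $P$ commutes with $CC^\top$ and $CC^\top P$ has simple eigenvalues on $\operatorname{im}C$.

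Let $\theta^0\in\mathcal P$ have $R=I$, $Q^{22}=0$ and $Q^{21}=Q_0$, with $Q^{11}$ chosen so that $P_{\theta^0}(K_0)=P_0$. Then $H_{\theta^0}=I$ and $G_{\theta^0}(K_0)=0$. In the same way, a cost $\eta\in\mathcal P$ can be chosen with

$$g:=G_\eta(K_0)=C^\top P+D^\top Q+RK_0 \tag{5}$$

for any $P\in\mathbb S^r$, any $Q\in\mathbb R^{(n-r)\times r}$ and any block diagonal $R\in\mathbb S^m$.

Consider the game $\theta_j=\theta^0+\varepsilon s_j\eta$, where $s_j\in\mathbb R$ and $s_i=0$. Define

$$\Sigma=\operatorname{blkdiag}\{s_jI_{m_j}\},\qquad \Pi=T^{-\top}\Sigma T^\top .$$

The equation $\Phi=0$ becomes $G_{\theta^0}(K)=-\varepsilon\Pi G_\eta(K)$. At $\varepsilon=0$ it has the regular solution $K_0$, and $\Gamma=T^\top$. For small $\varepsilon$ we thus obtain a branch over a fixed ball $U$ around $0$. By (3),

$$\begin{gathered}K^\varepsilon(\Lambda)=K_0+\varepsilon k_1+\varepsilon^2k_2+O(\varepsilon^3),\\ k_1=-\Pi g,\qquad k_2=-C^\top\mathcal L(k_1^\top k_1)-\Pi\,\partial_KG_\eta(K_0)[k_1].\end{gathered}\tag{6}$$

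Regular FBNE persist under perturbation of $\theta$. In particular, the games that have a branch form a nonempty open set.

### C. Identification from strategy profiles

The following theorem is our first main result.

**Theorem III.3.** *Let Assumption II.1 hold, let $D_i\neq0$, and let*

$$\nu\ \ge\ m-m_i+\tfrac12m(m+1).$$

*Then, generically, $\Theta_i=[\theta_i]$.*

*Proof.* Put $\mathcal E=\mathbb R\theta_i+\mathcal N$. Strictness gives $\theta_i\notin\mathcal N$, so $\dim\mathcal E=1+\dim\mathcal N$. Every $\varphi\in\mathcal E$ solves the linear equations

$$T_i^{\ell\top}G_\varphi(K^\ell)=0,\qquad \ell=1,\dots,\nu. \tag{7}$$

If there are no other solutions, Lemma III.1 gives $\Theta_i=[\theta_i]$. By Lemma III.2(b), it suffices to prove this for one sample in the game of Subsection B. We do so by studying the poles of $k_1$ and $k_2$.

Let $\mathcal U=\prod_j\ker D_j\subset\mathbb R^m$. Let $\pi_2$ be the orthogonal projection onto $\mathcal U$, and let $\pi_1=I-\pi_2$. Both are block diagonal. Since $\pi_2D^\top=0$, we have

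$$\pi_2\Pi=\Sigma\pi_2. \tag{8}$$

Choose nonzero $s_j$, $j\ne i$, such that

$$\operatorname{im}\sum_{l\ne j}(s_l-s_j)D_lD_l^\top=\sum_{l\ne j}\operatorname{im}D_l\qquad\text{for every }j. \tag{9}$$

For each $j$, this is a maximal-rank condition that holds when all the differences $s_l-s_j$ equal one. Almost every choice therefore works.

*Step 1: choice of $\eta$.* For $d\in\operatorname{im}D^\top$ and $\lambda\in\mathbb R^m$, we can take $\Lambda D=\lambda d^\top$. With $\delta=1+d^\top\lambda$, direct inversion of $T$ gives

$$k_1=-\Sigma g-\Sigma d\lambda^\top g+\delta^{-1}d\kappa^\top,\qquad \kappa=g^\top z,\quad z=\Sigma\lambda+(\lambda^\top\Sigma d)\lambda. \tag{10}$$

Fix $d=d^0$ with $d_j\neq0$ whenever $D_j\ne0$. We claim that, for suitable $\eta$ and some $\lambda$ with $\delta=0$,

$$\kappa\neq0,\quad\text{and } \mathcal L(\kappa\kappa^\top)\text{ is injective on }\operatorname{im}C\text{ if }\mathcal U\neq\{0\}. \tag{11}$$

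The hyperplane $\delta=0$ consists of the points $\lambda_0+v$, where $\lambda_0=-e_id_i/\|d_i\|^2$ and $v\in d^\perp$. On it,

$$z=\Sigma v+(v^\top\Sigma d)(\lambda_0+v).$$

If $\Sigma d\neq0$, then $\Sigma d$ is not parallel to $d$, because its $i$th block vanishes. The terms quadratic in $v$ then show that the span of the vectors $z$ contains $d^\perp$. If $\Sigma d=0$, then $D_{-i}=0$, and $z$ ranges over all vectors with $z_i=0$.

Suppose $\mathcal U\neq\{0\}$. In both cases the span contains a vector $e_jw$ with $0\ne w\in\ker D_j$. Since $C_jw\neq0$, some $z$ has $Cz\ne0$. With $g=C^\top P$, the vector $\kappa=PCz$ is arbitrary, and (W3) gives (11).

Suppose $\mathcal U=\{0\}$. Then all $d_j$ are nonzero, so $\Sigma d\ne0$ and $d^\perp$ projects onto the $i$th block. By (W1), $g=e_ie_i^\top K_0$ gives (11).

*Step 2: a limiting identity.* We claim that, for small $\varepsilon>0$, only $\varphi\in\mathcal E$ satisfy $T_i^\top G_\varphi(K^\varepsilon(\Lambda))=0$ on all of $U$. Suppose instead that there are solutions $\varphi\notin\mathcal E$ along a sequence $\varepsilon\to0$.

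Subtract a multiple of $\theta_i=\theta^0$ to make $d^{0\top}H_\varphi d^0=0$. After rescaling and passing to a subsequence,

$$\big(G_\varphi(K^\varepsilon(0)),\ \varepsilon H_\varphi\pi_1,\ \varepsilon^2H_\varphi\pi_2\big)\to(\gamma,W_1,W_2)\neq0 .$$

Because $D\pi_2=0$, the matrix $W_2$ is block diagonal. Symmetry of $H_\varphi$ gives $\pi_1W_2=0$.

Apply (3) with $\Delta=K^\varepsilon(\Lambda)-K^\varepsilon(0)$. By (6) and (8), $\pi_1\Delta=O(\varepsilon)$ and $\pi_2\Delta=O(\varepsilon^2)$. So $H_\varphi\Delta$ is bounded, and the Lyapunov term in (3) is $O(\varepsilon)$. In the limit,

$$T_i^\top\big[\gamma+W_1(k_1(\Lambda)-k_1(0))+W_2(k_2(\Lambda)-k_2(0))\big]=0. \tag{12}$$

This identity is rational in $\Lambda$, so it extends beyond $U$. We substitute (10), for which $T_i=e_i+\lambda d_i^\top$.

*Step 3: the double pole.* If $\mathcal U=\{0\}$, then $W_2=0$. Otherwise take $d=d^0$, multiply (12) by $\delta^2$, and set $\delta=0$. By (6) and (8), only one term remains:

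$$T_i^\top W_2C^\top\mathcal L(\kappa\kappa^\top)=0 .$$

The matrix $W_2$ is symmetric. By (11), $CW_2T_i=0$ on an open part of the hyperplane. Taking differences gives $CW_2v=0$ for all $v\in d^\perp$, and $d^\perp\supset\mathcal U$. For $w\in\ker D_j$, the only possibly nonzero block of $W_2e_jw$ therefore lies in $\ker C_j\cap\ker D_j=\{0\}$. Hence $W_2=0$.

*Step 4: the simple pole.* Let $d\in\operatorname{im}D^\top$ be near $d^0$, so that $\kappa\not\equiv0$ on $\delta=0$. Multiplying (12) by $\delta$ gives $T_i^\top W_1d=0$ on this hyperplane. Taking differences shows that $W_1d$ is parallel to $d$. Thus $W_1$ acts as a scalar on $\operatorname{im}D^\top$. Since $d^{0\top}W_1d^0=0$, we get $W_1D^\top=0$.

*Step 5: the polynomial part.* Identity (12) now reads

$$(e_i^\top+d_i\lambda^\top)(\gamma-W_1\Sigma d\lambda^\top g)=0 .$$

As $g\neq0$, its quadratic part gives $W_1\Sigma d=0$, and hence $W_1\Sigma D^\top=0$. Its linear part then gives $\gamma=0$.

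The matrices $H_\varphi\pi_1$ form a linear space. So $W_1=\hat H\pi_1$, where $\hat H=\hat R+D^\top\hat QD$ and $\hat R$ is block diagonal. The $j$th block row of $\hat H(\Sigma-s_jI)D^\top=0$ is

$$D_j^\top\hat Q\sum_{l\neq j}(s_l-s_j)D_lD_l^\top=0 .$$

By (9), $D_j^\top\hat QD_l=0$ for $l\ne j$, so $\hat H$ is block diagonal. Then $\hat HD^\top=0$ gives $\hat H\pi_1=0$. Thus $(\gamma,W_1,W_2)=0$, and this contradiction proves the claim of Step 2.

*Step 6: counting.* Since $D_i\neq0$, there are $m-m_i+1$ points of $U$ whose matrices $T_i$ jointly span $\mathbb R^m$. At $\varepsilon=0$, their equations (7) say that $G_\varphi(K_0)=0$. Modulo $\mathcal N$, such a $\varphi$ is determined by $H_\varphi$. The solution space therefore has dimension at most $\dim\mathcal N+m(m+1)/2$, and this bound persists for small $\varepsilon$.

By Step 2, a suitable further point lowers the dimension as long as the solution space exceeds $\mathcal E$. At most $m(m+1)/2-1$ further points are needed. ∎

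*Remark III.2.* The cost is recovered by computing the kernel of the linear system (7). Only $K^\ell$ and the subspace $\operatorname{im}T_i^\ell=\{v\mid v_j=F_j^\ell X_2Dv,\ j\ne i\}$ are used. In two-player shared control, the automation therefore needs only the trajectories and its own gains, in addition to the plant.

### D. Model-free identification from trajectories

In Problem 2 the subspaces $\operatorname{im}T_i^\ell$ are unknown, and each observation brings new unknown ones. We add the following assumption.

**Assumption III.1.** $C\neq0$, and $D_{-j}$ has full column rank for every $j$.

The rank condition says that each player can compute $u_{-j}$ from $x_2$ and $u_j$. For two single-input players, it only asks that both inputs enter the constraints. Put $p=m-m_i$. The assumption implies that each $D_j$ has full column rank, that $\operatorname{rank}D\ge p$, and that $v\mapsto v_j$ is injective on $\ker D$.

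**Lemma III.4.** *Let Assumption III.1 hold and let $T=I+\Lambda D$ be invertible. Every tuple of subspaces near $(\operatorname{im}T_j)_j$ equals $(\operatorname{im}T'_j)_j$ for some $T'=I+\Lambda'D$ with $\Lambda'$ near $\Lambda$.*

*Proof.* Let $\Psi_j$ be the projections of the perturbed direct sum decomposition of $\mathbb R^m$. Define $T_j'v_j=\Psi_jv$ for $v\in\ker D$, and put $T'_j=\Psi_jT_j$ on $(e_j^\top\ker D)^\perp$. Since $T$ fixes $\ker D$ pointwise, the unperturbed decomposition gives $T'=T$. So $T'$ is near $T$, has the required images, and fixes $\ker D$ pointwise. Take $\Lambda'=\Lambda+(T'-T)D^+$, where $D^+$ is the pseudoinverse. ∎

We now use the game of Subsection B with $s_j=1$ for $j\ne i$. If $\ker D\neq\{0\}$, we fix a nonzero $v^0\in\ker D$ and take $w=v_i^0$ in (W1). The matrix $\Pi$ is the projection onto $(\operatorname{im}T_i)^\perp$ along $(\operatorname{im}T_{-i})^\perp$. By Lemma III.4, its values on $U$ contain an open set of rank-$p$ projections.

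**Lemma III.5.** *Let Assumption III.1 hold and let $r>p$. There is an $\eta$ with $\operatorname{rank}g>p$ and the following property. Suppose that $\gamma\in\mathbb R^{m\times r}$ and a traceless $W\in\mathbb S^m$ satisfy*

$$t^\top\big[\gamma+C^\top\mathcal L(k^\top Wk)-WC^\top\mathcal L(k^\top k)\big]\xi=0,\qquad k=\Pi g, \tag{13}$$

*for all $\Lambda\in U$ with $\operatorname{rank}k=p$, all $t\in\ker\Pi^\top$ and all $\xi\in\ker k$. Then $\gamma=0$ and $W=0$.*

*Proof. Step 1: a property of $\mathcal L$.* We show that for each nonzero $b\in\mathbb C^r$ there is a $\kappa\in\mathbb C^r$ with $\mathcal L(\kappa\kappa^\top)b\notin\mathbb C\kappa$.

Otherwise, since $r\geq2$, this quadratic map of $\kappa$ equals $\kappa\kappa^\top f$ for a fixed vector $f$. By linearity, $\mathcal L(S)b=Sf$ for all symmetric $S$. Taking $S=-A_0^\top yy^\top-yy^\top A_0$ gives

$$(y^\top f)A_0^\top y=-y^\top(b+A_0f)\,y\qquad\text{for all }y.$$

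If $f\neq0$, this contradicts (W2). If $f=0$, it gives $b=0$.

*Step 2: choice of $\eta$.* Choose real orthonormal $y,y'\in\mathbb R^m$ with $Cy\ne0$, $Dy\neq0$, and $y\notin(\ker D)^\perp$ if $\ker D\ne\{0\}$. Put $a=y+\sqrt{-1}\,y'$, so that $a^\top a=0$.

Over $\mathbb C$, the space $\ker D\cap a^\perp$ has dimension at most $m_i-1$ and does not contain $a$. Hence there is a $p$-dimensional space $\mathcal V$ with

$$a\in\mathcal V\subset a^\perp,\qquad \mathcal V\cap\ker D=\{0\}.$$

Take $g=D^\top Q+e_ie_i^\top K_0$ in (5). For complex $Q$, the restriction of $g^\top$ to $\mathcal V$ is arbitrary. Step 1 with $b=Ca$, together with $r>p$, allows us to arrange that

$$\dim\big(g^\top\mathcal V+\mathbb C\,\mathcal L(\kappa\kappa^\top)Ca\big)=p+1,\qquad \kappa=g^\top a. \tag{14}$$

We can also arrange that $\operatorname{rank}g>p$. Indeed, $g^\top$ is arbitrary on a complement of $\ker D$, whose dimension is at least $p$. If that dimension equals $p$, then $\ker D\ne\{0\}$ and $g^\top v^0\ne0$ by (W1). Both rank conditions therefore hold for almost every real $Q$. Fix such a $Q$.

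*Step 3: $W=0$.* The complex rank-$p$ projections form an irreducible variety, in which any nonempty open set of real ones is Zariski dense. So (13) extends to all complex $\Pi$ with $\operatorname{rank}\Pi g=p$, and to all complex $t$ and $\xi$ in the respective kernels.

Choose $\Pi$ with kernel $\mathcal V^\perp$. Then $\Pi a=0$ and $a^\top\Pi=a^\top$. By (14), $\operatorname{rank}\Pi g=p$, and some $\xi\in\ker\Pi g$ has $a^\top C^\top\mathcal L(\kappa\kappa^\top)\xi\neq0$. Choose $t_0\in\ker\Pi^\top$ with $t_0^\top a=-1$.

For every $\rho$, the matrix $\Pi+\rho aa^\top$ is a projection with the same kernel as $\Pi$, and its transpose annihilates $t_0+\rho a$. We may thus substitute

$$k=\Pi g+\rho a\kappa^\top,\qquad t=t_0+\rho a$$

in (13). Because $a^\top a=0$, the coefficient of $\rho^3$ is

$$(a^\top Wa)\,a^\top C^\top\mathcal L(\kappa\kappa^\top)\xi .$$

Hence $a^\top Wa=0$, and its imaginary part gives $y^\top Wy'=0$.

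Condition (14) persists under small real rotations of $(a,\mathcal V)$. So $y^\top Wy'=0$ on an open set of orthonormal pairs. Then $W$ has an open set of eigenvectors and is scalar. Being traceless, it is zero.

*Step 4: $\gamma=0$.* Let $\xi$ be real with $g\xi\neq0$. Since $\operatorname{rank}g>p$, there is an $m_i$-dimensional space $\mathcal K\ni g\xi$ with $\mathcal K+\operatorname{im}g=\mathbb R^m$. Every projection with kernel $\mathcal K$ can be used in (13) with this $\xi$. As its range varies, the vectors $t$ span $\mathbb R^m$. Hence $\gamma\xi=0$. Such $\xi$ span $\mathbb R^r$. ∎

We can now solve Problem 2.

**Theorem III.6.** *Let Assumptions II.1 and III.1 hold, and let $\nu\ge2m^2$. Generically, the following statements hold for each player $i$.*

*(a) The data determine the set of all trajectories of the plant, among index-one plants with the given $E$.*

*(b) If $r>m-m_i$, then every $\theta'\in\Theta^{\rm tr}$ with $\theta_i'$ sufficiently near $\theta_i$ has $\theta'_i\in[\theta_i]$.*

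*(c) If $r\le m-m_i$, then $(\theta_i',\theta_{-i})\in\Theta^{\rm tr}$ for every $\theta_i'$ sufficiently near $\theta_i$.*

*Proof.* (a) In an index-one plant, $x$ and $\frac d{dt}Ex$ are linear functions of $(Ex,u)$. These two maps determine its trajectories. The data determine the maps once the matrices $\operatorname{col}\{I,K^\ell\}$ jointly span $\mathbb R^{r+m}$.

In the nearly cooperative game, take any $g\ne0$. The differences of the values of $\Pi$ span the same space as the differences of all rank-$p$ projections. This is a nonzero conjugation-invariant space of traceless matrices, so it contains all of them. By (6), for small $\varepsilon>0$, there are $m+1$ points such that the columns of the differences $K^\ell-K^1$ span $\mathbb R^m$. Lemma III.2(b) proves (a).

(b) By Lemma III.1, every $\theta'\in\Theta^{\rm tr}$ satisfies

$$\operatorname{rank}G_{\theta'_i}(K^\ell)\le p\qquad\text{for all }\ell. \tag{15}$$

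Where $G_{\theta_i}(K^\ell)$ has rank $p$, the linearization of (15) at $\theta_i$ is

$$T_i^{\ell\top}G_\varphi(K^\ell)\,\xi=0\qquad\text{for all }\xi\in\ker G_{\theta_i}(K^\ell). \tag{16}$$

We first show that, generically, these equations have solution space $\mathcal E=\mathbb R\theta_i+\mathcal N$. They always hold on $\mathcal E$. They can be written as the vanishing of all $(p+1)$-minors formed from one row of $T_i^\top G_\varphi$ and $p$ rows of $G_{\theta_i}$. These minors are linear in $\varphi$, with rational coefficients, and they impose nothing where $\operatorname{rank}G_{\theta_i}<p$. By Lemma III.2(b), one example suffices.

Take $\eta$ from Lemma III.5. At most $2m^2$ points with $\operatorname{rank}\Pi g=p$ already force $(\gamma,W)=0$ in (13):

- At most $m$ points make the vectors $t$ span $\mathbb R^m$. For solutions with $W=0$, they force $\gamma$ to vanish on $\ker g$.
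- Such $\gamma$ form a space of dimension at most $m^2$. At most $m^2$ further points eliminate them.
- A remaining solution is determined by $W$. At most $m(m+1)/2-1$ further points eliminate these.

The total is at most $2m^2$, since $m\ge2$.

At each chosen point put $K=K^\varepsilon(\Lambda)$, $k=\Pi g$ and $\Delta=K-K_0=-\varepsilon k+O(\varepsilon^2)$. By (3),

$$G_{\theta_i}(K)=\Delta+C^\top\mathcal L_K(\Delta^\top\Delta).$$

This matrix has rank at most $p$ by (15). For small $\varepsilon>0$ its rank is therefore exactly $p$, and its kernel tends to $\ker k$. A unit vector $\xi$ in its kernel satisfies $\Delta\xi=-C^\top\mathcal L_K(\Delta^\top\Delta)\xi$. With $G=G_\varphi(K_0)$ and $H=H_\varphi$, formula (3) then gives

$$G_\varphi(K)\xi=\big[G+\varepsilon^2C^\top\mathcal L(k^\top Hk)-\varepsilon^2HC^\top\mathcal L(k^\top k)\big]\xi+O(\varepsilon\|G\|+\varepsilon^3\|H\|).$$

Suppose that (16) has solutions outside $\mathcal E$ along a sequence $\varepsilon\to0$. Subtract multiples of $\theta^0$ to make $H$ traceless, and normalize $(G,\varepsilon^2H)$. A limit point is a nonzero solution of (13) at the chosen points. This contradiction provides the example.

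Now take a generic game and sample, and suppose (b) fails. Modulo $\mathcal N$ and scaling, there are costs $\theta_i+\tau\varphi_\tau$ satisfying (15), where $\tau\downarrow0$ along a sequence and the $\varphi_\tau$ are unit vectors in a fixed complement of $\mathcal E$. A limit point of the $\varphi_\tau$ satisfies (16) and lies outside $\mathcal E$. This is a contradiction.

(c) Take $g=D^\top Q$ with $D_{-i}^\top Q$ of rank $r$. At $\Lambda=0$, the matrix $G_{\theta_i}=-\varepsilon\Sigma g+O(\varepsilon^2)$ has rank $r$. By Lemma III.2(b), generically every $G_{\theta_i}(K^\ell)$ has full column rank.

The left kernel of $G_{\theta'_i}(K^\ell)$ then varies continuously for $\theta_i'$ near $\theta_i$. It thus contains an $m_i$-dimensional subspace near $\operatorname{im}T_i^\ell$. Lemma III.4 realizes this subspace while keeping $\operatorname{im}T_j^\ell$ fixed for $j\neq i$. The strict inequalities persist. By Lemma III.1, each $K^\ell$ is the behavior of a strict FBNE of $(\theta'_i,\theta_{-i})$. ∎

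### E. Comparison with inverse LQDG and sharpness

*1) Role of the constraints:* If $D=0$, the game is a standard LQDG, and $K$ is constant on each branch. For $j\ne i$ and nonzero $R\in\mathbb S^{m_j}$, the cost $u_j^\top Ru_j-x_1^\top K_j^\top RK_jx_1$ solves (7) and lies outside $\mathcal E$. So the conclusion of Theorem III.3 fails on every branch. The loss of identifiability noted in [1] concerns one profile. With several profiles from a branch, the constraints are what makes identification possible.

*2) Rank of the input matrices:* Suppose $B_jv=0$ with $v\neq0$. Then (4) gives $w^\top K_j=0$ for $w=R_{jj}v$, and strictness gives $w\ne0$. The cost $(w^\top u_j)^2$ solves (7), and it lies outside $\mathcal E$ whenever $H_{\theta_i}$ is invertible. The rank hypothesis in Assumption II.1 is therefore necessary.

*3) Number of profiles:* Let $r=m_i=1$ and let $D$ be invertible. Then $\dim(\mathcal P/\mathcal N)=m+m(m+1)/2$, and each profile gives one equation. In this case the bound of Theorem III.3 cannot be lowered.

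*4) Local versus global identification:* Let Assumption III.1 hold with $N=2$ and $m_1=m_2$. For $v\in\ker D$, put $T_1'v_1=T_2v_2$ and $T_2'v_2=T_1v_1$. Extend these maps to isomorphisms onto $\operatorname{im}T_2$ and $\operatorname{im}T_1$. Then $T'$ is invertible and fixes $\ker D$ pointwise, so it has the form $I+\Lambda'D$. By Lemma III.1, exchanging the two costs preserves all equilibrium behaviors. Thus the nearness condition in Theorem III.6(b) cannot simply be dropped.

## IV. Numerical Illustration

All values below are exact. Consider

$$\dot x_1=x_2,\qquad 0=-x_2+u_1+u_2,\qquad J_j=\int_0^\infty(3x_1^2+u_j^2)\,dt .$$

The behavior $K=(-1,-1)^\top$ solves the coupled Riccati equations, with cost $x_1(0)^2$ for each player.

*Equal behavior does not imply equilibrium:* The profile $u_1=-x_1$, $u_2=x_2/2$ has this behavior. However, the deviation $u_1=-2x_1$ gives $\dot x_1=-4x_1$ and lowers $J_1$ to $\frac78x_1(0)^2$. So this profile is not an FBNE.

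*Identification:* Substitution in (4) shows that the following profiles are strict FBNE. The behaviors of the last two do not solve the coupled Riccati equations.

| $u_1$ | $u_2$ | $K^\top$ | $(J_1,J_2)/x_1(0)^2$ |
|---|---|---|---|
| $-x_1$ | $-x_1$ | $(-1,-1)$ | $(1,1)$ |
| $\frac14x_1+\frac5{12}x_2$ | $-x_1+\frac13x_2$ | $(-1,-2)$ | $(\frac23,\frac76)$ |
| $-x_1+\frac13x_2$ | $\frac14x_1+\frac5{12}x_2$ | $(-2,-1)$ | $(\frac76,\frac23)$ |

The term $x_1x_2$ is null, so a candidate cost for player 1 can be written as $\alpha x_1^2+\beta x_2^2+\rho_1u_1^2+\rho_2u_2^2$. Equations (7) become

$$\alpha-4\beta-3\rho_1+\rho_2=0,\qquad \alpha-9\beta-3\rho_1=0,\qquad \alpha-9\beta-3\rho_1-\tfrac32\rho_2=0 .$$

Their solutions are the multiples of $(\alpha,\beta,\rho_1,\rho_2)=(3,0,1,0)$, which is the true cost. Here $r=m-m_1$. As in Theorem III.6(c), every nearby cost explains the three behaviors if the gains are not observed.

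*Lane keeping:* The shared-steering model of [1] has two scalar inputs, one constraint and $r=2$. It satisfies Assumptions II.1 and III.1. Its null costs are spanned by the derivatives of $e_y^2$, $e_ye_\psi$ and $e_\psi^2$, where $e_y$ and $e_\psi$ are the lateral and heading errors. The diagonal costs form a complement of $\mathcal N$, so our generic statements also hold within the diagonal class.

Hence, for almost all diagonal weights, four generic profiles from any branch recover all five weights of each player up to scale. The trajectories of eight generic equilibria from a branch determine the plant and identify these weights locally, up to scale.

## V. Conclusions

Under Assumption II.1, finitely many profiles from one branch of one descriptor game generically determine the cost of every player whose input enters the constraints, up to scale and null costs. Under Assumption III.1 as well, trajectories and $E$ generically determine the plant. They identify the cost of player $i$ locally exactly when $r>m-m_i$.

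The results require exact data and variation of the equilibrium across observations. We have not treated players with $D_i=0$ when $D\neq0$. It also remains open whether relabeling the players is the only global ambiguity in Theorem III.6(b).
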